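# How many covariates can be balanced without negative weights? A sharp threshold for tyranny-of-the-minority calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression-adjusted estimator compares two weighted averages of outcomes, and it extrapolates when some weights are negative. The tyranny-of-the-minority (ToM) regression asks only that its weights equalize the covariate means of the two arms. We determine how many covariates can be balanced in this sense by nonnegative weights when nothing is assumed about the covariates. The answer is $\kappa=2\sum_i p_i(1-p_i)$, where $p_i$ is the probability that unit $i$ is treated. In a completely randomized experiment, $\kappa$ is the harmonic mean of the two arm sizes. For every covariate matrix with fewer than $(1-\epsilon)\kappa$ columns, bounded nonnegative balancing weights exist except with exponentially small probability. For an explicit matrix with $(1+\epsilon)\kappa$ columns, nonnegative balancing weights exist only with exponentially small probability. The bounds are finite-sample and design-based. They cover complete randomization, stratified randomization with $o(\kappa)$ strata, and independent assignment with arbitrary probabilities. They extend Cover's separation theorem to biased labels and give the sharp worst-case threshold for the existence of the logistic maximum likelihood estimator.

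## 1. Introduction

Regression adjustment is the usual way to exploit covariates in a randomized experiment. Freedman (2008) showed that the textbook version can lose precision. Lin (2013) gave two remedies: adding treatment-covariate interactions, and the weighted regression known as tyranny-of-the-minority (ToM). Later work has allowed the number of covariates to grow with the sample size (Lei and Ding, 2021; Lu, Yang and Wang, 2023).

These estimators reweight the observed outcomes (Chattopadhyay and Zubizarreta, 2023). Lu and Liu (2022) identified negative and large weights as a source of instability, and proved that the ToM weights are closer to uniform than those of the with-interaction regression. The reason is that ToM matches the two arms to each other, whereas the with-interaction regression matches each arm to the whole population. Their comparison leaves open whether negative and large weights can be avoided, and for how many covariates. The same question underlies methods that insist on nonnegative weights (Hainmueller, 2012; Zubizarreta, 2015; Irish, Zubizarreta and Luedtke, 2026), especially those that match the arms to each other (Li, Morgan and Zaslavsky, 2018; *Overlap calibration weights*, 2026).

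Nonnegative weights can match the arms exactly when no hyperplane strictly separates them. For assignment by fair coins, Wendel (1962) and Cover (1965) computed the probability of separation. It is the same for all $n$ points in general position, and the transition occurs in dimension $n/2$. Soberón (2018) treats uniformly random partitions into several groups. For other assignment probabilities the answer depends on the points. Candès and Sur (2020) located the transition for Gaussian covariates under a logistic model. Kuchelmeister (2024) and Chardon, Lerasle and Mourtada (2024) gave finite-sample results, also under conditions on the covariate distribution. For arbitrary points, a union bound over separable assignments applies, but it loses a factor of order $\log(1/p)$ at a small treatment probability $p$. We are not aware of a sharp threshold for arbitrary points beyond fair coins.

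We prove that, for any $k$ covariates and any independent assignments with $k+1\le\kappa$,

$$
\mathbb P(\text{the arms are separated})\le \exp\Big\{-\tfrac12\big(\sqrt\kappa-\sqrt{k+1}\big)^2\Big\},\qquad \kappa=2\sum_{i=1}^n p_i(1-p_i).
$$

The threshold $\kappa$ is sharp for every vector of probabilities. Below it, the balancing weights can also be kept within a constant multiple of the non-calibrated weights. We impose no condition on moments, leverage scores or eigenvalues, and the probabilities may be arbitrarily close to zero or one.

The proof turns separation into a question about the faces of a polytope spanned by a random subsample, in the spirit of Clarkson and Shor (1989). For equal probabilities, the upper bound theorem of McMullen (1970) then identifies the worst covariates exactly. This case is related to the study of levels in arrangements (Wagner, 2006; Streltsova and Wagner, 2025). Unequal probabilities require a bound in which each vertex has its own weight, which is Lemma 4 below.

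Lemma 4 builds on the parity argument of van Kampen (1933) and the characteristic-two method of Papadakis and Petrotou (2020). The closest earlier result is Theorem 8.3 of *Of links and rings* (2026), by which a complex with vanishing van Kampen class supports no generic stress. We claim no novelty for that mechanism. We need it for linear forms with restricted supports, and so give a full proof.

Section 2 treats completely randomized experiments. Section 3 gives the general theorems for independent assignment, from which the other results follow. Section 4 treats stratified experiments, Section 5 treats rerandomization and other designs, and Section 6 concludes. The Supplementary Material contains the proofs.

## 2. Nonnegative calibration in completely randomized experiments

### 2.1. Notation and framework

Unit $i\in\{1,\dots,n\}$ has fixed covariates $x_i\in\mathbb R^k$, treatment indicator $Z_i\in\{0,1\}$ and observed outcome $Y_i$. Only the assignment is random. Let $\mathcal S_z=\{i:Z_i=z\}$ and $n_z=|\mathcal S_z|$. Write

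$$
p_i=\mathbb P(Z_i=1)\in(0,1),\quad q_i=1-p_i,\quad s_i=2Z_i-1,\quad v_i=(1,x_i^\top)^\top,\quad r=k+1 .
$$

Define the *capacity* of the design and the *non-calibrated weights* by

$$
\kappa=2\sum_{i=1}^np_iq_i,\qquad b_i=2|Z_i-p_i|/\kappa .
$$

In a completely randomized experiment, $\mathcal S_1$ is uniform over subsets of a fixed size $n_1$. Then $\kappa=2n_1n_0/n$, and $b_i=1/n_z$ on $\mathcal S_z$ are the weights of the difference-in-means estimator. In general the $b_i$ are proportional to the overlap weights of Li, Morgan and Zaslavsky (2018).

By the *polynomial covariates* we mean $x_i=(i,i^2,\dots,i^k)^\top$, with the units numbered so that $p_1\le\dots\le p_n$.

### 2.2. Calibration with and without interactions

A calibrated estimator has the form $\sum_{\mathcal S_1}c_iY_i-\sum_{\mathcal S_0}c_iY_i$. Let $F(c)=\frac12\sum_z\sum_{i\in\mathcal S_z}(n_zc_i-1)^2$. In the proof of their Theorem 2, Lu and Liu (2022) show that the ToM weights minimize $F$ subject to

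$$
\sum_{i\in\mathcal S_1}c_i=\sum_{i\in\mathcal S_0}c_i=1,\qquad \sum_{i\in\mathcal S_1}c_ix_i=\sum_{i\in\mathcal S_0}c_ix_i. \tag{1}
$$

The with-interaction weights minimize $F$ subject to the stronger constraints

$$
\sum_{i\in\mathcal S_z}c_i=1,\qquad \sum_{i\in\mathcal S_z}c_ix_i=n^{-1}\sum_{i=1}^nx_i\qquad(z=0,1). \tag{2}
$$

A single covariate can make (2) infeasible: take the indicator of one unit. Even with uniformly small leverage scores, (2) can fail for $k=o(n)$.

**Proposition 1.** Let $m=\lfloor\frac12\log_2n\rfloor$. Divide the units into $\lfloor n/m\rfloor$ groups of size $m$ or $m+1$, and use the group indicators as covariates. Then $k\sim 2n/\log_2 n$ and all full-sample leverage scores are at most $1/m$. Under complete randomization, the probability that (2) has a solution tends to zero.

### 2.3. The threshold

Let $\mathcal B$ be the event that (1) has a nonnegative solution. Let $\mathcal B_U$ be the event that it has a solution with $0\le c_i\le Ub_i$ for all $i$. The event $\mathcal B$ says that the convex hulls of the two arms intersect. Hence

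$$
\mathcal B^{c}=\{\text{some }\theta\in\mathbb R^r\text{ satisfies }s_i\theta^\top v_i>0\text{ for all }i\}. \tag{3}
$$

**Theorem 1.** Consider a completely randomized experiment. Let $0<\epsilon<1$ and $U=256\epsilon^{-3}$.

(i) If $k+1\le(1-\epsilon)\kappa$, then for all covariates
$$\mathbb P(\mathcal B_U)\ge1-6\sqrt\kappa\,\exp(-\epsilon^2\kappa/64).$$

(ii) If $k\ge(1+\epsilon)\kappa$, then for the polynomial covariates
$$\mathbb P(\mathcal B)\le6\sqrt\kappa\,\exp(-\epsilon^2\kappa/64).$$

When one arm is much smaller than the other, $\kappa$ is nearly twice its size. One can therefore balance more covariates than the minority arm has units.

Define $\hat\tau^+$ on $\mathcal B_U$ by minimizing $F$ subject to (1) and $0\le c_i\le U/n_z$. This is ToM with a range restriction of the kind used by Deville and Särndal (1992). It equals the ToM estimator whenever the ToM weights lie in that range. It is a difference of two convex combinations of outcomes, and it is unchanged when a linear function of the covariates is added to the outcomes. Since $c_i^2\le Uc_i/n_z$, its weights satisfy

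$$
\sum_ic_i^2\le U(n_1^{-1}+n_0^{-1}),\qquad F(c)\le n(U-1)/2 .
$$

**Remark 1.** Suppose that $Y_i=\alpha+\tau Z_i+x_i^\top\beta+e_i$, where the errors are uncorrelated, independent of $Z$, and have mean zero and variance at most $\sigma^2$. On $\mathcal B_U$, the mean squared error of $\hat\tau^+$ given $Z$ is at most $U\sigma^2(n_1^{-1}+n_0^{-1})$ for every $\beta$. This is the rate available when $\beta$ is known. On $\mathcal B^c$, any nonnegative normalized weights chosen without the outcomes have a conditional bias that is unbounded in $\beta$.

## 3. Nonnegative calibration under independent assignment

In this section $Z_1,\dots,Z_n$ are independent, and the $p_i$ may depend on the covariates in any way. This includes an observational study with independent units, conditional on the covariates. Theorem 2 is the main result.

**Theorem 2.**

(i) If $r\le\kappa$, then for all covariates
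$$\mathbb P(\mathcal B^c)\le\exp\{-(\sqrt\kappa-\sqrt r)^2/2\}.$$

(ii) If $r\ge\kappa+1$, then for the polynomial covariates
$$\mathbb P(\mathcal B)\le\exp\{-(\sqrt r-\sqrt{\kappa+1})^2/2\}.$$

The worst-case transition thus lies within $O(\sqrt\kappa)$ of $\kappa$ as $\kappa\to\infty$. The factor $1/2$ in (i) is also optimal. If $k$ is fixed, $p_i=p\to0$ and $np\to\infty$, then the treatment arm is empty with probability $\exp[-\{1+o(1)\}\kappa/2]$.

The next result bounds the size of the weights.

**Theorem 3.** Let $0<\epsilon<1$, $r\le(1-\epsilon)\kappa$ and $U=256\epsilon^{-3}$. For all covariates,
$$\mathbb P(\mathcal B_U)\ge1-\exp(-\epsilon^2\kappa/64).$$

For equal probabilities, the worst case can be computed exactly. Let $N=\#\{i<n:Z_i\ne Z_{i+1}\}$.

**Theorem 4.** If $p_1=\dots=p_n$ and $k\geq 1$, then
$$\max_{x_1,\dots,x_n\in\mathbb R^k}\mathbb P(\mathcal B^c)=\mathbb P(N\le k),$$
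and the polynomial covariates attain the maximum.

For fair coins $N$ is binomial with parameters $n-1$ and $1/2$, and the right side is Cover's formula.

Vectors in $\mathbb R^d$ are in *general position* if any $d$ or fewer of them are linearly independent.

**Corollary 1.** Let $n>r$ and let $v_1,\dots,v_n$ be in general position. Then $\mathcal B$ is the event that the maximum likelihood estimator exists in the logistic regression of $Z_i$ on $v_i$, so Theorem 2 applies to that event. Moreover, if $r\ge n-\kappa$,
$$\mathbb P(\mathcal B)\le\exp\{-(\sqrt\kappa-\sqrt{n-r})^2/2\}.$$

Thus the logistic phase transition of every design in general position lies between $\kappa$ and $n-\kappa$, up to $O(\sqrt\kappa)$, and the lower end is attained. The logistic model need not be correct. For fair coins the two ends meet at $n/2$.

## 4. Nonnegative calibration in stratified randomized experiments

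Suppose that complete randomization is carried out independently in $H$ strata. Stratum $h$ has $n_{h1}\ge1$ treated and $n_{h0}\ge1$ control units. Then

$$
\kappa=\sum_{h=1}^H\kappa_h,\qquad \kappa_h=\frac{2n_{h1}n_{h0}}{n_{h1}+n_{h0}} .
$$

**Theorem 5.** Let $0<\epsilon<1$, $U=256\epsilon^{-3}$ and $\delta=(36\kappa/H)^{H/2}\exp(-\epsilon^2\kappa/64)$.

(i) If $k+H\le(1-\epsilon)\kappa$, then for all covariates the following holds with probability at least $1-\delta$. There is a solution of (1) with $0\le c_i\le Ub_i$ that gives each stratum the same total weight in both arms.

(ii) If $k\ge(1+\epsilon)\kappa$, then $\mathbb P(\mathcal B)\le\delta$ for the polynomial covariates.

For fixed $\epsilon$, $\delta\to0$ whenever $H=o(\kappa)$. The capacities of the strata then add, however much their sizes and allocation ratios differ.

**Remark 2.** Some restriction on $H$ is needed. With $H$ matched pairs, $\kappa=H$. Give the two units of pair $h$ the covariates $\pm(1,h,\dots,h^{k-1})^\top$. The arms are separated if the sign of the treated member changes at most $k-1$ times as $h$ increases. This is likely once $k>(1+\epsilon)\kappa/2$.

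**Remark 3.** Theorem 5 leaves the stratum totals free, whereas the stratified estimator of Lu and Liu (2022) fixes them at the stratum shares. With fixed totals, covariates that vanish outside stratum $h$ must be balanced within that stratum. The threshold is then at most $\min_h\kappa_h$.

## 5. Extension to rerandomization and other designs

Rerandomization conditions one of the designs above on an event of probability $a$. Every exceptional probability is then multiplied by at most $1/a$. Both halves of the threshold survive if $\log(1/a)=o(\kappa)$. An acceptance rule can therefore move the threshold by a constant factor only if it accepts an exponentially small fraction of assignments.

In a completely randomized survey experiment, Theorem 1 applies to (1) conditionally on the sample. In a cluster randomized experiment, it applies to cluster weights and cluster-level covariates, with $n_z$ the number of clusters in arm $z$.

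## 6. Discussion

Lu and Liu (2022) argued that ToM is robust because it moves the weights less than the with-interaction regression does. Our results show how much room its weaker constraints leave. They admit bounded nonnegative solutions for all covariates up to dimension $(1-\epsilon)\kappa$, and $\kappa$ cannot be improved.

The theorems concern the weights. The constraints (1) do not fix the common covariate mean, so under effect heterogeneity the weights may represent a population different from the original one. We do not claim that $\hat\tau^+$ is consistent for the average treatment effect, or asymptotically normal, when $k$ is proportional to $\kappa$ and the potential outcomes are arbitrary. The bound $U=256\epsilon^{-3}$ has not been optimized. The thresholds for many small strata and for more than two arms remain open.

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

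Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 27–42.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110, 615–629.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 387–421.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 326–334.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

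Freedman, D. A. (2008). On regression adjustments to experimental data. *Adv. Appl. Math.* 40, 180–193.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Polit. Anal.* 20, 25–46.

Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Kuchelmeister, F. (2024). On the probability of linear separability through intrinsic volumes. arXiv:2404.12889.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108, 815–828.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *J. Amer. Statist. Assoc.* 113, 390–400.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7, 295–318.

Lu, X. and Liu, H. (2022). Tyranny-of-the-minority regression adjustment in randomized experiments. arXiv:2210.00261.

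Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.

*Of links and rings* (2026). arXiv:2612.37506.

*Overlap calibration weights for optimal treatment comparison* (2026). arXiv:2612.22419.

Papadakis, S. A. and Petrotou, V. (2020). The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815.

Soberón, P. (2018). Robust Tverberg and colourful Carathéodory results via random choice. *Combin. Probab. Comput.* 27, 427–440.

Streltsova, E. and Wagner, U. (2025). Linear relations between face numbers of levels in arrangements. arXiv:2504.07752.

van Kampen, E. R. (1933). Komplexe in euklidischen Räumen. *Abh. Math. Sem. Univ. Hamburg* 9, 72–78.

Wagner, U. (2006). On a geometric generalization of the upper bound theorem. *Proc. 47th IEEE FOCS*, 635–645.

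Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11, 109–111.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110, 910–922.

---

# Supplementary Material

Section A proves the results of Section 3. Section B deduces those of Sections 2 and 4.

## A. Proofs for independent assignment

### A.1. Preliminary results

Lemma 1 converts separation into the event that a random set is a face of a simplicial complex. Lemmas 2 and 3 give an algebraic constraint on such complexes. Lemma 4 turns that constraint into a probability bound, and Proposition 2 combines Lemmas 1 and 4.

Fix finitely many vectors $v_i\in\mathbb R^d$. For a pattern $\eta$ with entries in $\{+,-,0,*\}$, let $\chi(\eta)=1$ if some $\theta$ gives $\theta^\top v_i$ the sign $\eta_i$ for every $i$ with $\eta_i\ne *$. Otherwise let $\chi(\eta)=0$.

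**Lemma 1.** Let $0\le p_i\le1/2$, and let $\sigma$ and $\eta$ be random patterns, each with independent entries. The entry $\sigma_i$ is $-$ or $+$ with probabilities $p_i$ and $q_i$. The entry $\eta_i$ is $*$, $0$ or $+$ with probabilities $p_i$, $p_i$ and $q_i-p_i$. Then $\mathbb E\chi(\sigma)\le\mathbb E\chi(\eta)$. The difference is the same for all configurations in general position in $\mathbb R^d$.

*Proof.* Fix all entries except the $i$th, and let $C$ be the set of $\theta$ that satisfy them. It is convex and relatively open in the subspace defined by the zero entries. Write $\chi_a$ for the value of $\chi$ when the $i$th entry is $a$.

If $C$ is nonempty, its image under $\theta\mapsto\theta^\top v_i$ is either an open interval or $\{0\}$. Hence the usual deletion–restriction identity
$$\chi_++\chi_-=\chi_*+\chi_0$$
holds unless the image is $\{0\}$, in which case the two sides are $0$ and $2$. It follows that
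$$q_i\chi_++p_i\chi_-\le(q_i-p_i)\chi_++p_i\chi_*+p_i\chi_0 .$$
Replace the entries of $\sigma$ by those of $\eta$ one at a time to obtain the inequality.

In general position, the image is $\{0\}$ exactly when the other entries include at least $d$ zeros and no $+$ or $-$. This condition does not involve the vectors. ∎

For a configuration in general position in $\mathbb R^d$, each set $B$ of $d+1$ indices carries a linear dependence that is unique up to scale and has no zero coefficient. Its signs give the unordered *Radon partition* $\{B^+,B^-\}$. For vectors $(1,u,\dots,u^{d-1})^\top$ on the moment curve, the signs alternate as $u$ increases.

Let $\mathbb K$ be a field of characteristic two. The next lemma is van Kampen's parity argument.

**Lemma 2.** Let $V$ be finite. Let $\phi(S,T)=\phi(T,S)\in\mathbb K$ be defined for disjoint $S,T\subset V$ with $|S|+|T|=d+1$. Suppose that
$$\sum_{i\notin S\cup T}\{\phi(S\cup\{i\},T)+\phi(S,T\cup\{i\})\}=0\tag{4}$$
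for all disjoint $S,T$ with $|S|+|T|=d$. Then $\sum_{|B|=d+1}\phi(B^+,B^-)$ is the same for all configurations $(v_i)_{i\in V}$ in general position in $\mathbb R^d$.

*Proof.* We may assume $|V|>d$. The determinants of the $d$-subsets are distinct irreducible polynomials, so the set where two of them vanish has codimension at least two. Any two configurations in general position can therefore be joined by a polygonal path on which determinants vanish one at a time and finitely often.

Consider a moment when the determinant of a $d$-set $C$ vanishes. Then $C$ has a dependence that is unique up to scale and has no zero coefficient. Let $\{S,T\}$ be its sign partition.

Only the sets $B=C\cup\{i\}$ can change their Radon partitions. By Cramer's rule, their coefficients on $C$ keep their signs near this moment, and their coefficient at $i$ is $\pm\det(v_j:j\in C)$. If this determinant does not change sign, nothing changes. Otherwise every $i\notin C$ changes sides, and the sum changes by the left side of (4). ∎

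Let $R$ be a finite set of integers and let $\xi_i$, $i\in R$, be indeterminates. Write $\xi_S=\prod_{i\in S}\xi_i$ and $\xi^g=\prod_i\xi_i^{g_i}$. Fix $t\ge1$ and linear forms
$$\ell_j=\sum_{i\in R}a_{ji}\xi_i,\qquad a_{ji}\in\mathbb K,\quad j=1,\dots,2t.$$
Let $[\mu]$ be the coefficient of the monomial $\mu$ in $\ell_1\cdots\ell_{2t}$. A *stress of degree $t$* is a linear functional on $\mathbb K[\xi]$ that vanishes on all multiples of the $\ell_j$ and on all monomials whose degree is not $t$.

**Lemma 3.** Let $\omega$ be a stress of degree $t$, and let $(v_i)_{i\in R}$ be in general position in $\mathbb R^{2t-1}$. Then
$$\sum_{|B|=2t}[\xi_B]\,\omega(\xi_{B^+})\,\omega(\xi_{B^-})=\sum_{\deg\mu=t}[\mu^2]\,\omega(\mu)^2. \tag{5}$$

*Proof.* List the factors of a monomial $\nu$ in nondecreasing order of index. Let $\nu'$ and $\nu''$ be the products of the factors in odd and even positions. For $0\le m\le t$ define
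$$Q_m=\sum_{|B|=2m}\ \sum_{\deg\mu=t-m}[\xi_B\mu^2]\,\omega(\xi_B'\mu)\,\omega(\xi_B''\mu).$$
The right side of (5) is $Q_0$.

*Step 1: the left side is $Q_t$.* In characteristic two, $[\xi_B]$ is the determinant of the columns of $(a_{ji})$ indexed by $B$. Let $|C|=2t-1$. Expanding along column $i$ shows that $\sum_{i\notin C}[\xi_C\xi_i]\xi_i$ is a linear combination of the $\ell_j$. Here the terms with $i\in C$ may be added, because their determinants have a repeated column.

Hence $\phi(S,T)=[\xi_S\xi_T]\omega(\xi_S)\omega(\xi_T)$ satisfies (4). By Lemma 2 we may move the $v_i$ to the moment curve, in order, where the left side of (5) equals $Q_t$.

*Step 2: $\sum_{m=0}^tQ_m=0$.* Let $V=R\times\{1,\dots,2t\}$, and put $\xi_S=\prod_{(i,j)\in S}\xi_i$ for $S\subset V$. If $S\cup T=\{(f(j),j):1\le j\le2t\}$ for some map $f$, define
$$\phi(S,T)=\omega(\xi_S)\,\omega(\xi_T)\prod_{j=1}^{2t}a_{j,f(j)} .$$
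Otherwise let $\phi(S,T)=0$.

In (4), either all terms vanish, or $S\cup T$ misses exactly one second coordinate $j$. In the latter case the sum is a multiple of $\omega(\ell_j\xi_S)\omega(\xi_T)+\omega(\xi_S)\omega(\ell_j\xi_T)=0$. So Lemma 2 applies.

Place $V$ on the moment curve in two lexicographic orders. Ordering first by $j$ gives the sum
$$\omega(\ell_1\ell_3\cdots\ell_{2t-1})\,\omega(\ell_2\ell_4\cdots\ell_{2t})=0.$$
Ordering first by $i$ gives $\sum_{\deg\nu=2t}[\nu]\omega(\nu')\omega(\nu'')$. Each $\nu$ is uniquely of the form $\xi_B\mu^2$, and then $\nu'=\xi_B'\mu$ and $\nu''=\xi_B''\mu$. The second sum is therefore $\sum_mQ_m$.

*Step 3: $Q_t=Q_0$, by induction on $t$.* For $L\subset\{1,\dots,2t\}$, let $[\mu]_L$ be the coefficient of $\mu$ in $\prod_{j\in L}\ell_j$. Comparing coefficients in $\prod_j\ell_j(\xi+\zeta)=\prod_j\{\ell_j(\xi)+\ell_j(\zeta)\}$ gives
$$\sum_L[\xi^\alpha]_L[\xi^\beta]_{L^c}=[\xi^{\alpha+\beta}]\prod_i\binom{\alpha_i+\beta_i}{\alpha_i}. \tag{6}$$

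Let $0<m<t$. For $\xi^\alpha=\xi_B$ and $\xi^\beta=\mu^2$ all the binomial coefficients are odd, so $[\xi_B\mu^2]=\sum_{|L|=2m}[\xi_B]_L[\mu^2]_{L^c}$. The functional $\omega(\mu\,\cdot)$ is a stress of degree $m$ for the forms indexed by $L$. The induction hypothesis, followed by (6), gives
$$
\begin{aligned}
Q_m&=\sum_{\deg\mu=t-m}\ \sum_{\deg\rho=m}\ \sum_{|L|=2m}[\rho^2]_L[\mu^2]_{L^c}\,\omega(\mu\rho)^2\\
&=\sum_{|g|=t}[\xi^{2g}]\,\omega(\xi^g)^2\sum_{|\alpha|=m}\prod_i\binom{2g_i}{2\alpha_i}
=\binom tmQ_0 .
\end{aligned}
$$
The last equality uses $\binom{2a}{2b}\equiv\binom ab \pmod 2$ and Vandermonde's identity. Step 2 now yields $Q_t=(2^t-1)Q_0=Q_0$. For $t=1$ this is Step 2 itself. ∎

A *simplicial complex* on $R$ is a family of subsets of $R$, called faces, that is closed under taking subsets.

**Lemma 4.** Let $(v_i)_{i\in R}$ be in general position in $\mathbb R^{2t-1}$. Let $\Delta$ be a simplicial complex on $R$ in which no two faces of size $t$ form a Radon partition. Let $y_i\in(0,1)$ be nondecreasing in $i$, and let $G_i$ be independent with $\mathbb P(G_i=m)=(1-y_i)y_i^m$ for $m\ge0$. For every $J\subset R$ with $|J|=2t$,
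$$\mathbb P\big(\{i:G_i>0\}\in\Delta\big)\le\mathbb P\Big(2\sum_{i\in R\setminus J,\ i\le l}G_i<\#\{i\in J:i\le l\}\ \text{ for some }l\in R\Big).$$

*Proof.* Write $J=\{i_1<\dots<i_{2t}\}$. Call a vector $g$ of nonnegative integers *bad* if it lies in the event on the right, and *good* otherwise.

Let $a_{ji}$, for $i\le i_j$, be independent indeterminates. Take $\mathbb K=\mathbb F_2(a_{ji})$ and $\ell_j=\sum_{i\le i_j}a_{ji}\xi_i$. Let $\mathcal I$ be the ideal of $\mathbb K[\xi]$ spanned by the monomials whose support is not a face.

*Step 1: certain monomials lie in $\mathcal I+(\ell_1,\dots,\ell_{2t})$.* We claim this for $\mu=\xi_{w_1}\cdots\xi_{w_t}$ whenever $w_j\le i_{2j-1}$ for all $j$. The ideal is homogeneous. It therefore suffices to show that $\omega(\mu)=0$ for every stress $\omega$ of degree $t$ that vanishes on $\mathcal I$.

For such a stress, every term on the left of (5) is zero by the assumption on $\Delta$. Thus
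$$\sum_f\omega(\mu_f)^2\prod_{j=1}^{2t}a_{j,f(j)}=0,$$
where the sum is over maps $f$ such that $f(j)\le i_j$ and $\xi_{f(1)}\cdots\xi_{f(2t)}$ is a square $\mu_f^2$.

The products $\prod_ja_{j,f(j)}$ are distinct squarefree monomials. They are therefore linearly independent over the subfield of squares $\mathbb F_2(a_{ji}^2)$, and every $\omega(\mu_f)$ vanishes. Taking $f(2j-1)=f(2j)=w_j$ proves the claim.

*Step 2: a spanning set.* The forms $\ell_j$ and the variables $\xi_i$, $i\notin J$, are a triangular change of variables. Hence the polynomials
$$e_g=\prod_{j=1}^{2t}\ell_j^{\,g_{i_j}}\prod_{i\notin J}\xi_i^{g_i}$$
form a basis of $\mathbb K[\xi]$.

Suppose $g$ is good. Taking $l=i_{2j-1}$ shows that the second product has at least $j$ factors with index at most $i_{2j-1}$. Its first $t$ factors thus form a monomial covered by Step 1. Modulo $\mathcal I$, the polynomial $e_g$ is then a combination of basis elements with the same total degree and strictly larger degree in the $\ell_j$.

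The total degree is fixed, so this reduction terminates. The $e_g$ with $g$ bad therefore span $\mathbb K[\xi]/\mathcal I$.

*Step 3: a weighted count.* For $0<u<1$, let $\mathcal M_u$ be the span of the monomials $\xi^g$ with $y^g=\prod_iy_i^{g_i}\le u$. The form $\ell_j$ involves only variables with $y_i\le y_{i_j}$. Hence $e_g\in\mathcal M_u$ whenever $y^g\le u$.

The finite-dimensional space $\mathbb K[\xi]/(\mathcal I+\mathcal M_u)$ is thus spanned by the $e_g$ with $g$ bad and $y^g>u$. It also has a basis of monomials, so
$$\#\{g:\operatorname{supp}g\in\Delta,\ y^g>u\}\le\#\{g\text{ bad}:y^g>u\}.$$
Integrating over $u\in(0,1)$ gives $\sum_{\operatorname{supp}g\in\Delta}y^g\le\sum_{g\text{ bad}}y^g$. Multiply both sides by $\prod_i(1-y_i)$. ∎

**Proposition 2.** Let $v_1,\dots,v_n\in\mathbb R^r$ be arbitrary. Let $s_1,\dots,s_n$ be independent signs whose two values have probabilities $p_i$ and $q_i$. Let $\Phi$ be the probability that some $\theta$ satisfies $s_i\theta^\top v_i>0$ for all $i$. For $0<\lambda<1$ and $\psi=(1-\lambda)/(2-\lambda)$,
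$$\Phi\le\lambda^{-r}\prod_{i=1}^n(1-2\psi p_iq_i). \tag{7}$$

*Proof.* Replacing $(v_i,s_i)$ by $(-v_i,-s_i)$ and relabelling where needed, we may assume $\mathbb P(s_i=-1)=p_i\le1/2$. By continuity and reordering, assume $0<p_1\le\dots\le p_n<1/2$. Put $y_i=p_i/q_i$.

*Step 1: reduction to faces.* Choose $t$ with $d=2t-1\in\{r+1,r+2\}$. Pad the $v_i$ with zeros to obtain vectors in $\mathbb R^d$, and let $v_0$ be the last coordinate vector. Every realized sign pattern can also be realized with $\theta^\top v_0>0$. These finitely many strict inequalities survive a small perturbation. To bound $\Phi$ from above, we may therefore take $v_0,\dots,v_n$ in general position and require $\theta^\top v_0>0$.

For $R\subset\{1,\dots,n\}$, let $\Delta_R$ consist of the sets $A\subset R$ for which some $\theta$ satisfies
$$\theta^\top v_i=0\ \ (i\in A),\qquad\theta^\top v_i>0\ \ (i\in\{0\}\cup(R\setminus A)).$$
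Such a $\theta$ is nonzero, so $|A|<d$ and the vectors indexed by $A$ are independent. Perturbing $\theta$ shows that $\Delta_R$ is a simplicial complex.

No two faces $S,T$ of size $t$ form a Radon partition. Indeed, the $\theta$ belonging to $S$ vanishes on positive combinations of $(v_i)_{i\in S}$ and is positive on those of $(v_i)_{i\in T}$.

Apply Lemma 1 with $p_0=0$. It gives $\Phi\le\mathbb P(A\in\Delta_R)$, where $R$ contains each $i$ independently with probability $q_i$, and $A$ contains each $i\in R$ independently with probability $y_i$.

*Step 2: a random choice of $J$.* Form $I\subset R$ by including each $i\in R$ independently with probability $2p_i/(2-\lambda)$. Let $G_1,\dots,G_n$ be as in Lemma 4, independent of $(R,I)$. Define
$$W_l=2\sum_{i\in R\setminus I,\ i\le l}G_i+\#\{i\in I:i>l\},\qquad l=0,\dots,n .$$

If $|I|<2t$, then $W_0\le d$. Otherwise apply Lemma 4, conditionally on $(R,I)$, with $J$ the last $2t$ elements of $I$. If its inequality holds at $l$, then $J$ has an element at most $l$, and so
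$$\#\{i\in J:i\le l\}=2t-\#\{i\in I:i>l\}.$$
Since $R\setminus I\subset R\setminus J$, this gives $W_l\le d$. Averaging over $(R,I)$, we obtain
$$\Phi\le\sum_{l=0}^n\mathbb P(W_l\le d)\le\lambda^{-d}\sum_{l=0}^n\mathbb E\lambda^{W_l}.$$

*Step 3: the generating function.* The variable $W_l$ is a sum of independent contributions from the units. A unit $i>l$ contributes to $\mathbb E\lambda^{W_l}$ the factor
$$1-(1-\lambda)\mathbb P(i\in I)=1-2\psi p_iq_i .$$
For $i\le l$, we have
$$\mathbb P(i\in R\setminus I)=\frac{q_i(2q_i-\lambda)}{2-\lambda},\qquad 1-\mathbb E\lambda^{2G_i}=\frac{p_i(1-\lambda^2)}{q_i-p_i\lambda^2}.$$
Such a unit contributes the factor
$$1-\psi p_iq_i\,\frac{(2q_i-\lambda)(1+\lambda)}{q_i-p_i\lambda^2}\le1-2\psi p_iq_i ,$$
because $(2q_i-\lambda)(1+\lambda)-2(q_i-p_i\lambda^2)=(q_i-p_i)\lambda(1-\lambda)\ge0$. Writing $\Pi$ for the product in (7), we have shown that
$$\Phi\le(n+1)\lambda^{-r-2}\,\Pi.$$

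*Step 4: removing the prefactor.* Apply this bound to $m$ copies of the configuration, placed in orthogonal copies of $\mathbb R^r$ and given independent signs. It yields $\Phi^m\le(mn+1)\lambda^{-mr-2}\Pi^m$. Take $m$th roots and let $m\to\infty$. ∎

We use (7) with the following choice of $\lambda$. For any number $\kappa>r$, put $\lambda=2\sqrt r/(\sqrt\kappa+\sqrt r)$. Then
$$\psi=\frac{\sqrt\kappa-\sqrt r}{2\sqrt\kappa},\qquad -\log\lambda\le\frac1\lambda-1=\frac{\sqrt\kappa-\sqrt r}{2\sqrt r},$$
and therefore
$$\lambda^{-r}e^{-\psi\kappa}\le\exp\{-(\sqrt\kappa-\sqrt r)^2/2\}. \tag{8}$$

### A.2. Proof of Theorem 2

Part (i) is trivial if $r=\kappa$. Otherwise it follows from (3), (7) and (8).

For the polynomial covariates, $\theta^\top v_i$ is an arbitrary polynomial of degree at most $k$ evaluated at $i$. Such a polynomial can have the strict signs $s_1,\dots,s_n$ exactly when they change at most $k$ times. Thus
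$$\mathcal B=\{N\ge r\}. \tag{9}$$
Because the $p_i$ are sorted,
$$\mathbb EN=\sum_{i<n}\{p_iq_i+p_{i+1}q_{i+1}+(p_{i+1}-p_i)^2\}\le\kappa+1=:m .$$

The indicators of $Z_i\ne Z_{i+1}$ are independent over odd $i$, and also over even $i$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{uN}\le\exp\{m(e^{2u}-1)/2\}$ for $u\ge0$. Take $e^{2u}=r/m$ and use $\log(r/m)\ge2(1-\sqrt{m/r})$. Then
$$\log\mathbb P(N\ge r)\le\{r-m-r\log(r/m)\}/2\le-(\sqrt r-\sqrt m)^2/2 .$$
This proves (ii). ∎

### A.3. Proof of Theorem 3

Let $o_i=|Z_i-p_i|$, and define the smallest weighted number of classification errors,
$$M=\min_\theta\sum_io_i\,1\{s_i\theta^\top v_i\le0\}.$$
We first bound $M$ from below by thinning the sample.

Put $\gamma=\epsilon/4$. Given $Z$, retain each unit independently with probability $o_i/(o_i+\gamma)$. Unit $i$ is retained and treated with probability $\alpha_i=p_iq_i/(q_i+\gamma)$. It is retained and untreated with probability $\beta_i=p_iq_i/(p_i+\gamma)$.

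Given the retained set, its treatment indicators are independent with probabilities $\alpha_i/(\alpha_i+\beta_i)$. Apply (7) to the retained units and average over the retained set. Since
$$\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}=\frac{p_iq_i}{1+2\gamma},$$
the retained units are separated with probability at most $\lambda^{-r}e^{-\psi\kappa'}$, where $\kappa'=\kappa/(1+2\gamma)\ge(1-\epsilon/2)\kappa$.

We have $\sqrt{\kappa'}-\sqrt r\ge\epsilon\sqrt\kappa/4$. By (8), this probability is at most $\exp(-\epsilon^2\kappa/32)$.

Given $Z$, fix a minimizer in the definition of $M$. All units that it misclassifies are discarded with probability $\prod(1+o_i/\gamma)^{-1}\ge e^{-M/\gamma}$, where the product is over those units. When this happens, the retained units are separated. Hence $\mathbb Ee^{-M/\gamma}\le\exp(-\epsilon^2\kappa/32)$, and Markov's inequality gives
$$\mathbb P(M\le\epsilon^3\kappa/256)\le\exp(-\epsilon^2\kappa/64).$$

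By linear programming duality,
$$\max\Big\{\sum_iw_i:\ 0\le w_i\le o_i,\ \sum_iw_is_iv_i=0\Big\}=\min_\theta\sum_io_i(1-s_i\theta^\top v_i)_+\ge M .$$
Suppose $M>\epsilon^3\kappa/256$, and let $w$ be a maximizer. The first coordinate of $v_i$ is one, so $w$ has the same total in both arms. Therefore $c=2w/\sum_iw_i$ satisfies (1), and
$$0\le c_i\le 2o_i/M\le256\epsilon^{-3}b_i .\qquad∎$$

### A.4. Proof of Theorem 4

By (9), the polynomial covariates give the value $\mathbb P(N\le k)$. It remains to show that no other covariates give more.

Separation survives small perturbations of the $x_i$, so we may assume that the $v_i$ are in general position. Reversing all signs does not affect separation, so Lemma 1 applies with the common probability $\min(p_1,q_1)$. By its last assertion, it suffices to show that the polynomial covariates maximize $\mathbb E\chi(\eta)$.

Condition on $R=\{i:\eta_i\ne*\}$ and let $A=\{i:\eta_i=0\}$. The conditional probability of $A$ depends only on its size. If $A=R$ or $|R|\le k+1$, then $\chi(\eta)=1$ for every configuration in general position. Otherwise $\chi(\eta)=1$ exactly when $A$ is the vertex set of a proper, possibly empty, face of the simplicial $k$-polytope $\operatorname{conv}\{x_i:i\in R\}$.

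The upper bound theorem (McMullen, 1970) states that a $k$-polytope with at most $m$ vertices has, in each dimension, no more faces than the convex hull of $m$ distinct points on the curve $u\mapsto(u,\dots,u^k)$. The polynomial covariates attain this bound for every $R$ simultaneously. ∎

### A.5. Proof of Corollary 1

On $\mathcal B$ there is a nonzero $c\ge0$ with $\sum_ic_is_iv_i=0$. By general position, the vectors in its support span $\mathbb R^r$. We can therefore give small positive values to the other coordinates and correct on the support. This produces a solution with all $c_i>0$.

Consequently no $\theta\ne0$ satisfies $s_i\theta^\top v_i\ge0$ for all $i$. This condition is equivalent to the existence of the maximum likelihood estimator (Albert and Anderson, 1984). On $\mathcal B^c$ the condition fails, by (3).

The linear dependences among the $v_i$ form a subspace of $\mathbb R^n$ of dimension $n-r$. Write it as $\{(\theta^\top u_i)_{i\le n}:\theta\in\mathbb R^{n-r}\}$ for suitable vectors $u_i$. On $\mathcal B$ it contains $(c_is_i)_{i\le n}$, which has the strict signs $s_i$. Apply (7) and (8) to $u_1,\dots,u_n$. ∎

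## B. Proofs for completely and stratified randomized experiments

### B.1. Preliminary results

Let $\mathbb P_{\rm ind}$ denote independent assignment with the same probabilities $p_i$.

**Lemma 5.** In a stratified randomized experiment, every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\le(36\kappa/H)^{H/2}\,\mathbb P_{\rm ind}(\mathcal E).$$

*Proof.* The design is $\mathbb P_{\rm ind}$ conditioned on having $n_{h1}$ treated units in each stratum $h$. Under $\mathbb P_{\rm ind}$ that count is binomial, with mean and mode $n_{h1}$ and variance $\kappa_h/2$. Also $\kappa_h\ge1$.

By Chebyshev's inequality, the count lies within $\sqrt{2\kappa_h}$ of its mean with probability at least $3/4$. Its mode therefore has probability at least
$$\frac{3}{4(2\sqrt{2\kappa_h}+1)}\ge\frac1{6\sqrt{\kappa_h}}.$$
Multiply over the strata and use $\prod_h\kappa_h\le(\kappa/H)^H$. ∎

### B.2. Proof of Theorems 1 and 5

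For Theorem 5(i), append $H-1$ stratum indicators to the covariates, so that $r=k+H$. Then apply Theorem 3 and Lemma 5.

For Theorem 5(ii), $k\ge(1+\epsilon)\kappa$ and $\kappa\ge1$ imply
$$\sqrt{k+1}-\sqrt{\kappa+1}\ge\frac{\epsilon\kappa}{\sqrt{2\kappa+1}+\sqrt{\kappa+1}}\ge\frac{\epsilon\sqrt\kappa}{4}.$$
Apply Theorem 2(ii) and Lemma 5.

Theorem 1 is the case $H=1$. ∎

### B.3. Proof of Proposition 1

The leverage score of a unit is the reciprocal of its group size. A solution of (2) requires every group to meet both arms.

Under $\mathbb P_{\rm ind}$, the groups are independent, and each lies entirely in the more likely arm with probability at least $2^{-m-1}\ge1/(2\sqrt n)$. By Lemma 5, the probability that (2) has a solution is at most
$$6\sqrt\kappa\,\exp\{-\lfloor n/m\rfloor/(2\sqrt n)\},$$
which tends to zero. ∎
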